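# Source-Channel Separation under Expected Distortion: Optimality Conditions for Finite-Alphabet Composite Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected distortion of a discrete memoryless source sent over a composite channel whose state is known only at the receiver. Separation is known to fail under this metric in the standard examples. We show that for a large class of systems it is exactly optimal. We assume finite alphabets, positive transition probabilities, and a worst channel state that has distinct rows and is not matched to the source. Matching can occur at only finitely many slopes of the rate-distortion function. For a Lipschitz family of degraded states, we attach to every fading law one number that measures its concentration near the worst state. Above one threshold, no joint source-channel code of any blocklength improves on the single-rate Shannon scheme. Below a second threshold, that scheme is suboptimal. The thresholds do not depend on the fading law, and we do not evaluate the upper one.

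We also show that, for finitely many degraded states with linearly independent rows, a layered separation scheme that beats the single-rate scheme is never optimal. For lossy transmission of a binary symmetric source over two noisy binary symmetric states, it follows that separation is optimal exactly when the bad state has probability at least some $p^*$. Moreover, $p^*<1$ if and only if the bandwidth expansion ratio differs from one.

## I. Introduction

In a composite channel, one component channel is drawn at random and used for the whole transmission. The receiver learns which one was drawn and the transmitter does not. One encoder must therefore serve all states, and a natural figure of merit is the distortion averaged over the state.

Liang, Goldsmith and Effros [1] examined source-channel separation for this model. They proved that separation is optimal under the distortion versus outage metric. For expected distortion they enlarged the class of separation schemes to include a multi-resolution source code followed by a broadcast channel code. Their Gaussian and binary examples show that even this class can be beaten, and they anticipated that a richer source-channel interface would bring lower distortion. This leaves open when separation is optimal under expected distortion. To our knowledge, the optimal expected distortion of their binary example was not known for any nontrivial parameters with unequal source and channel bandwidths.

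Much of the related work concerns achievability. Systematic and hybrid digital-analog codes appear in [2]–[4], and layered separation for Gaussian fading is optimized in [5]. On the converse side, Reznic, Feder and Zamir [4] bounded the Gaussian broadcast distortion region, and Khezeli and Chen [6] extended the method to general sources and channels. The closest result to ours is due to Kochman, Ordentlich and Polyanskiy [7]. They showed that, with bandwidth expansion, a code for the binary symmetric source cannot be optimal at two nearby noise levels of a binary symmetric channel. Their argument does not cover bandwidth compression. Bounds on the loss of separation are given in [8], [9]. These results limit how much a good state can gain. A separation theorem requires more: every gain in the good states must be paid for in full in the bad states.

In this work we prove such a theorem for finite alphabets and positive transition probabilities. The exceptional systems are those that satisfy a version of the matching condition of Gastpar, Rimoldi and Vetterli [10]. For all other systems whose worst state has distinct rows, the single-rate scheme designed for the worst state is optimal once the fading law is sufficiently concentrated near that state. Theorem 1 treats degraded families with arbitrary laws, including continuous ones, and its condition is necessary up to a constant factor. Theorem 2 treats unordered states when the worst state has positive probability.

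Both results rest on one inequality, Theorem 3. For an unmatched system, the number of channel inputs that the receiver cannot recover is at most a constant times the total inefficiency of the code. The linear dependence is essential. A statement about asymptotically optimal codes would not exclude a code that loses a little in the bad states and gains much more in the good ones.

We then turn to layered schemes. For finitely many degraded states with linearly independent rows, Theorem 4 shows that whenever layering beats the single-rate scheme, a joint code beats layering. For such channels, separation is optimal only when its simplest form is.

We use several ideas from elsewhere. Revealing coordinates in random order is a standard way to control posterior correlations; see Montanari [11]. Lemma 4 is a version of the theorem of Friedgut, Kalai and Naor [12]. We iterate it to obtain a weak form of Bourgain's principle [13] that Boolean functions without influential coordinates are sensitive to noise. The code in Theorem 4 is a hybrid code in the sense of Minero, Lim and Kim [14], analyzed with the likelihood encoder [15], [16].

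Section II describes the model. Section III gives the separation theorems, and Section IV proves the underlying inequality. Section V treats layered schemes and the binary example, and Section VI concludes.

## II. System Model and Performance Metrics

### A. Expected Distortion

All alphabets are finite and logarithms are natural. The source $V=(V_1,\dots,V_n)$ is i.i.d. with a law $P$ that is positive on $\mathcal V$. The distortion measure is $d:\mathcal V\times\mathcal U\to[0,\infty)$. We assume that no two functions $d(\cdot,u)$ differ by a constant, since otherwise one of the two letters can be deleted. We write $R(D)$ and $D(R)$ for the rate-distortion and distortion-rate functions, with $D_{\max}=D(0)$ and $D_{\min}=D(\infty)$.

The state $S$ is independent of the source. In state $s$ the channel is memoryless with transition matrix $W_s$ from $\mathcal X$ to $\mathcal Y$. A code with bandwidth expansion ratio $b$ consists of an encoder $f:\mathcal V^n\to\mathcal X^m$, where $m\le bn$, and decoders $\phi_s:\mathcal Y^m\to\mathcal U^n$. Let $D_s$ be its mean distortion per source symbol in state $s$. The optimal expected distortion is

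$$D^e=\inf \mathbb E D_S,$$

where the infimum is over all blocklengths and codes. Since a code can be repeated, this agrees with the asymptotic definition in [1]. Randomized codes are mixtures of deterministic ones and do not lower the infimum.

State $0$ is the worst state, and $C$ is the capacity of $W_0$. The *Shannon scheme* concatenates a source code with a channel code of rate approaching $C$. When the composite channel has Shannon capacity $C$, this scheme achieves

$$D^*=D(bC).$$

We assume $0<bC<R(D_{\min})$, so that transmission is lossy. The slope of $R$ at $D^*$ is then $-\lambda$ for some $0<\lambda<\infty$.

### B. Matched and Unmatched Systems

**Definition 1.** The source and $W_0$ are *matched* at ratio $b$ if there are maps $x:\mathcal V\to\mathcal X$ and $u:\mathcal Y\to\mathcal U$, with $u$ not constant, such that

$$\lambda\, d(v,u(z))+\log W_0(z|x(v))$$

is the sum of a function of $v$ and a function of $z$. Otherwise they are *unmatched*.

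This is the distortion condition of [10] for a single-letter code, without any requirement on the input law.

Matching is exceptional. If $u(z)\ne u(z')$, there are $v,v'$ for which

$$d(v,u(z))-d(v,u(z'))-d(v',u(z))+d(v',u(z'))\ne0 .$$

Matching forces $\lambda$ times this number to be the logarithm of a cross-ratio of entries of $W_0$. A given source and positive channel are therefore matched for only finitely many $\lambda$. If $R$ is strictly convex, they are matched for only finitely many $b$.

### C. Background: Two Measures of Imperfection

By the dual formula for the rate-distortion function [17, Sec. 9.4], there is a positive function $\psi$ on $\mathcal V$ such that

$$R(D^*)=-\lambda D^*+\sum_vP(v)\log\psi(v),\qquad N_u:=\sum_vP(v)\psi(v)e^{-\lambda d(v,u)}\le1\quad\text{for all }u .$$

The backward test channels

$$Q_u(v)=P(v)\psi(v)e^{-\lambda d(v,u)}/N_u$$

are distinct positive distributions.

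Consider a code used in any one state, with input $X=f(V)$, output $Y$ and reconstruction $U=\phi(Y)$. Write $\phi_i$ for the $i$th component of $\phi$, and put $Q(v|y)=\prod_iQ_{\phi_i(y)}(v_i)$. The *defect* of the code is

$$\epsilon=\mathbb E\log\frac{P(V|Y)}{Q(V|Y)}\ge0 . \tag{1}$$

Expanding the logarithm and using $N_u\le1$ and $R(D^*)=bC$, we obtain in every state $s$

$$\lambda n(D_s-D^*)\ \ge\ \epsilon_s+bnC-I_s . \tag{2}$$

Here $\epsilon_s$ is the defect in state $s$, and $I_s=I(V;Y)=I(X;Y)$ in that state.

For a distribution $p$, let $\operatorname{gini}(p)=1-\sum_xp(x)^2$. This is the probability that two independent draws from $p$ differ. Let $\operatorname{gini}(A|B)$ be the mean of this quantity over the conditional law of $A$ given $B$. By concavity, further conditioning cannot increase it. The *input uncertainty* of the code is

$$\chi=\sum_{j=1}^m\operatorname{gini}(X_j|Y). \tag{3}$$

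We denote relative entropy by $\mathrm{KL}$, and put $\|W-W'\|=\max_x\|W(\cdot|x)-W'(\cdot|x)\|_1$.

Suppose that the entries of $W$ are at least $\delta$ and that its rows are pairwise at $\ell_1$ distance at least $\delta$. For one channel use with input law $p$,

$$\frac{\delta^2}{8}\operatorname{gini}(p)\le I(p,W)\le\log(1/\delta)\operatorname{gini}(p),\qquad \operatorname{gini}(X|Y)\ge\delta\operatorname{gini}(p). \tag{4}$$

The first inequality follows by applying Pinsker's inequality to pairs of rows. The second follows from

$$I(p,W)\le\sum_{x,x'}p(x)p(x')\,\mathrm{KL}\big(W(\cdot|x)\,\|\,W(\cdot|x')\big)$$

and does not require separated rows. The third follows from

$$\operatorname{gini}(X|Y)=\sum_z\sum_{x\ne x'}\frac{p(x)p(x')W(z|x)W(z|x')}{(pW)(z)} .$$

## III. Separation Optimality under Expected Distortion Metric

### A. Separation Theorems

We first consider ordered states, indexed by their excess capacity.

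**Definition 2.** A family $\{W_s:0\le s\le\bar s\}$, with $\bar s>0$, is *regular* if the following hold.

- All entries are bounded below by a positive constant, and the rows of $W_0$ are distinct.
- $W_r$ is a degraded version of $W_s$ whenever $r<s$, and $W_s$ has capacity $C+s$.
- $\|W_s-W_r\|\le\Lambda|s-r|$ for some constant $\Lambda$.

Binary symmetric channels with crossover probabilities in a compact subinterval of $(0,1/2)$ form a regular family. For a law of $S$ on $[0,\bar s]$, define

$$\kappa=\inf_{\theta>0}\ \frac{\Pr\{S<\theta\}}{\theta\,\Pr\{S\ge\theta\}},$$

where a ratio with zero denominator is infinite.

**Theorem 1.** *Let $\{W_s\}$ be a regular family, and let the source and $W_0$ be unmatched at ratio $b$. There are positive constants $\kappa_+,\kappa_-,c,s_1$, depending only on the source, the distortion measure, the family and $b$, such that the following hold for every law of $S$.*

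*(a) If $\kappa\ge\kappa_+$, then every code of every blocklength has $\mathbb ED_S\ge D^*$. Hence $D^e=D(bC)$, and the Shannon scheme is optimal.*

*(b) If $\kappa<\kappa_-$, then $D^e<D(bC)$.*

*(c) If $S\le s_1$ almost surely, then, with both infima over $0\le\theta\le\bar s$,*

$$D^e\ \ge\ \inf_\theta\Big[(D^*+c)\Pr\{S<\theta\}+\big(D^*-b\theta/\lambda\big)\Pr\{S\ge\theta\}\Big],$$

$$D^e\ \le\ \inf_\theta\Big[D_{\max}\Pr\{S<\theta\}+D\big(b(C+\theta)\big)\Pr\{S\ge\theta\}\Big].$$

Part (a) does not require any state to have positive probability. A law with hazard rate at least $h$ has $\kappa\ge h$, and the uniform law on $[0,w]$ has $\kappa=1/w$.

The upper bound in (c) is the performance of a single-rate code that allows outage. Since $D(b(C+\theta))=D^*-b\theta/\lambda+o(\theta)$, the lower bound has the same form with a smaller outage penalty.

For example, let $\Pr\{S<\theta\}=(\theta/w)^k$ on $[0,w]$, and let $w\to0$. If $k\le1$, the gain $D^*-D^e$ is exactly zero for small $w$. If $k>1$, optimizing the two bounds shows that the gain has order $w^{k/(k-1)}$. A transmitter that knew the state would gain an amount of order $w$ in both cases.

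When the worst state has positive probability, the states need not be ordered.

**Theorem 2.** *Let all entries of all the matrices $W_s$ be at least $\delta_0>0$. Suppose that $W_0$ has distinct rows and is unmatched to the source at ratio $b$, and that the composite channel has Shannon capacity $C$. There is a constant $K_0$, depending only on the source, the distortion measure, $W_0$, $b$ and $\delta_0$, such that $D^e=D(bC)$ whenever*

$$\Pr\{S=0\}\ \ge\ K_0\,\mathbb E\|W_S-W_0\|.$$

Under the conditions of Theorem 1(a) or Theorem 2, the transmitter interface tradeoff proposed in [1] is completely determined. Suppose the encoder must factor through an index set of size $e^{nR_t}$. The source coding converse gives $D_s\ge D(R_t)$ in every state. The least expected distortion is therefore $D(\min\{R_t,bC\})$, and interface rate beyond $bC$ has no value.

### B. Two Ingredients

By (2), a state can do better than $D^*$ only if it receives more than $bnC$ nats. We show that such extra information requires input uncertainty in the worse states, and that input uncertainty forces a proportional defect. The second step is the main difficulty, and we prove it in Section IV.

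**Theorem 3.** *Let $W_0$ have positive entries and distinct rows, and let it be unmatched to the source at ratio $b$. There are $\gamma>0$ and $K<\infty$ with the following property. For every channel $W$ with $\|W-W_0\|\le\gamma$, all $n$ and $m$, and every encoder and decoder used over $W$,*

$$\chi\le K\epsilon .$$

The first step is the following lemma.

**Lemma 1.** *Let $W$ and $W'$ have entries at least $\delta$, and let the rows of $W$ be pairwise at $\ell_1$ distance at least $\delta$. Let $Y$ and $Y'$ be their outputs for an arbitrary random input $X\in\mathcal X^m$. Then*

$$I(X;Y')-I(X;Y)\le\frac{8\log(1/\delta)}{\delta^4}\,\|W'-W\|\sum_j\operatorname{gini}(X_j|Y).$$

**Proof:** Put $H=W'-W$ and $W^t=W+tH$. For one channel use,

$$\frac{d}{dt}I(p,W^t)=\sum_{x,z}p(x)H(z|x)\log\frac{W^t(z|x)}{(pW^t)(z)} .$$

The logarithm has absolute value at most $(1-p(x))/\delta$. Hence

$$I(p,W')\le I(p,W)+\|W'-W\|\operatorname{gini}(p)/\delta .$$

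Let $r=8\|W'-W\|/\delta^4$, and first suppose $r\le1$. Let $\widetilde W$ deliver one output of $W$ and, with probability $r$, a second independent output. By (4), the second output adds at least $(r\delta^3/8)\operatorname{gini}(p)$ nats on average. Thus $I(p,W')\le I(p,\widetilde W)$ for all $p$.

This comparison extends to $m$ uses, as in [18]. Replace one use at a time, and apply the comparison to the law of $X_j$ given the other outputs. The second outputs are independent given $X$, so

$$I(X;Y')\le I(X;Y)+r\sum_jI(X_j;Y''_j|Y)\le I(X;Y)+r\log(1/\delta)\sum_j\operatorname{gini}(X_j|Y),$$

where $Y''$ is an independent output of $W$.

If $r>1$, the same bound follows from $I(X;Y')\le I(X;Y)+\sum_jI(X_j;Y'_j|Y)$ and (4), with $Y$ and $Y'$ taken independent given $X$. ∎

### C. Proofs of the Separation Theorems

**Proof of Theorem 1:**

*Achievability*: A channel code for $W_\theta$ can be decoded in every state $s\ge\theta$. Concatenate it with a source code, and let the receiver output the best constant letter when $S<\theta$. This gives the upper bound in (c) for every law of $S$. Taking $\theta=0$ gives $D^e\le D^*$.

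By convexity, $D^*-D(b(C+\theta))\ge a\theta$ on $[0,\bar s]$, where

$$a=\frac{D^*-D(b(C+\bar s))}{\bar s}>0 .$$

Part (b) follows with $\kappa_-=a/(D_{\max}-D^*)$.

*Converse*: Fix a code, and let $\chi_s$ be its input uncertainty in state $s$. By degradedness, $\chi_s$ is nonincreasing in $s$, and the rows of $W_s$ are at least as far apart as those of $W_0$. Applying Lemma 1 along finer and finer partitions of $[r,s]$ gives

$$I_s-I_r\le K'\int_r^s\chi_t\,dt ,$$

where $K'$ depends only on the family. Define the nonincreasing function

$$g(t)=\min\{1,\ K'\chi_t/(bn)\}.$$

Given $s$, let $r$ be the supremum of those $t\le s$ with $g(t)=1$, or let $r=0$ if there are none. Since $I_r\le bn(C+r)$, we obtain

$$I_s\le bn\Big(C+\int_0^sg(t)\,dt\Big). \tag{5}$$

Take $K$ and $\gamma$ from Theorem 3, and set

$$c=\frac{b}{2\lambda KK'},\qquad s_1=\min\{\bar s,\ \gamma/\Lambda,\ c\lambda/b\}.$$

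For $s\le s_1$, Theorem 3 gives $\epsilon_s\ge\chi_s/K\ge2c\lambda n\,g(s)$. For the other states we use $\epsilon_s\ge0$. From (2) and (5),

$$D_s-D^*\ \ge\ 2c\,g(s)\,\mathbf 1\{s\le s_1\}-\frac b\lambda\int_0^sg(t)\,dt .$$

The right side is linear in $g$. Moreover $g=\int_0^1\mathbf 1\{g>z\}\,dz$ is a mixture of indicators of intervals $[0,\theta)$ or $[0,\theta]$. Averaging over $S$ therefore gives

$$\mathbb ED_S-D^*\ \ge\ \inf_\theta J(\theta),\qquad J(\theta)=2c\Pr\{S<\theta,\ S\le s_1\}-\frac b\lambda\,\mathbb E\min\{S,\theta\}. \tag{6}$$

Suppose that $\theta\le s_1$, or that $S\le s_1$ almost surely. Then

$$\mathbb E\min\{S,\theta\}\le s_1\Pr\{S<\theta\}+\theta\Pr\{S\ge\theta\}.$$

Since $bs_1/\lambda\le c$, it follows that

$$J(\theta)\ge c\Pr\{S<\theta\}-(b\theta/\lambda)\Pr\{S\ge\theta\}. \tag{7}$$

This proves the lower bound in (c).

Now let $\kappa\ge\kappa_+$, where $\kappa_+\ge b/(c\lambda)$. By (7), $J(\theta)\ge0$ for $\theta\le s_1$. The definition of $\kappa$ also gives $\Pr\{S\ge t\}\le1/(1+\kappa_+t)$ for all $t>0$. For $\theta>s_1$ we therefore have

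$$J(\theta)\ge2c\Pr\{S\le s_1\}-\frac b\lambda\mathbb ES\ \ge\ \frac{2c\,\kappa_+s_1}{1+\kappa_+s_1}-\frac b\lambda\cdot\frac{\log(1+\kappa_+\bar s)}{\kappa_+}.$$

This is nonnegative when $\kappa_+$ is large enough. Part (a) now follows from (6). ∎

**Proof of Theorem 2:** The Shannon scheme achieves $D^*$. For the converse, $I_0\le bnC$ and (2) give $0\le\epsilon_0\le\lambda n(D_0-D^*)$. By Lemma 1 and Theorem 3, for a suitable $K_0$,

$$I_s-bnC\le I_s-I_0\le K_0\|W_s-W_0\|\,\lambda n(D_0-D^*).$$

Applying (2) in state $s$ gives $D_s-D^*\ge-K_0\|W_s-W_0\|(D_0-D^*)$. Hence

$$\mathbb ED_S-D^*\ge\big(\Pr\{S=0\}-K_0\,\mathbb E\|W_S-W_0\|\big)(D_0-D^*)\ge0 .\qquad∎$$

## IV. Decodability of Near-Optimal Codes

In this section we prove Theorem 3. We measure how much the reconstruction changes when a fraction $\tau$ of the channel noise is redrawn. Up to terms of order $\epsilon$, the argument has three steps.

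1. The change is at most proportional to $\tau$ times the change caused by redrawing all of the noise.
2. In an unmatched system, single channel outputs have little influence on reconstruction letters.
3. A function with finitely many values and little influence from single coordinates cannot be so insensitive to noise, unless it is nearly constant.

The reconstruction is therefore nearly determined by the source. This in turn forces the channel input to be nearly determined by the output.

Fix $\delta>0$ such that the following hold for all $W$ in a neighborhood of $W_0$. The entries of $W$ and of the $Q_u$ are at least $\delta$. Any two rows of $W$, and any two of the $Q_u$, are at $\ell_1$ distance at least $\delta$. The constants $K_1,K_2,\dots$ below depend only on $W_0$ and the $Q_u$.

### A. Resampling the Noise and the Source

Let $R\subseteq\{1,\dots,m\}$ contain each index independently with probability $\tau$. Obtain $Y^\tau$ from $Y$ by redrawing the outputs in $R$, with the same input. Define

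$$\xi(\tau)=\sum_i\Pr\{\phi_i(Y)\ne\phi_i(Y^\tau)\},\qquad \xi=\xi(1).$$

Let $T\subseteq\{1,\dots,n\}$ contain each index independently with probability $1-\eta$. Given $(Y,T,V_T)$, let $V^\eta$ be a conditionally independent copy of $V$. Define

$$\chi(\eta)=\sum_j\Pr\{f_j(V)\ne f_j(V^\eta)\}=\sum_j\operatorname{gini}(X_j|Y,T,V_T).$$

Then $\chi(1)=\chi$. Both random sets are independent of $(V,Y)$.

**Lemma 2.** *For all $\eta,\tau\in[0,1]$,*

$$\chi(\eta)\le K_1(\eta\,\xi+\epsilon),\qquad \xi(\tau)\le K_1(\tau\chi+\epsilon). \tag{8}$$

**Proof:** We use the following observation twice. Suppose $(A,A',B)$ has the same law as $(A',A,B)$, and the distributions $\mu_a$ are pairwise at $\ell_1$ distance at least $\delta$. Then

$$\mathbb E\,\mathrm{KL}(P_{B|A,A'}\|\mu_A)\ge\frac{\delta^2}8\Pr\{A\ne A'\}. \tag{9}$$

Indeed, the pairs $(a,a')$ and $(a',a)$ have the same probability and give the same conditional law $\nu$ of $B$. For $a\neq a'$, Pinsker's inequality gives $\mathrm{KL}(\nu\|\mu_a)+\mathrm{KL}(\nu\|\mu_{a'})\ge\delta^2/4$.

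Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, and it is convex. Since $V$ and $V^\eta$ are exchangeable given $Y$, (9) yields

$$I(Y;V^\eta|V,T)\ge\sum_j\mathbb E\,\mathrm{KL}\big(P_{Y_j|f_j(V),f_j(V^\eta)}\,\big\|\,W(\cdot|f_j(V))\big)\ge\frac{\delta^2}8\chi(\eta). \tag{10}$$

We next bound the same quantity from above. Put $H_Q=-\mathbb E\log Q(V|Y)=H(V|Y)+\epsilon$. Entropy is at most cross-entropy, so $H(V_T|Y,T)\le(1-\eta)H_Q$. Hence

$$H(V^\eta|V,Y,T)=H(V|Y,T,V_T)\ge\eta H_Q-\epsilon .$$

Let $Y'$ be a fresh channel output, independent of all other variables given $V$. The sequence $V^\eta$ agrees with $V$ on $T$, so

$$
\begin{aligned}
H(V^\eta|V,T)&=H(V^\eta|V,T,Y')\le-\mathbb E\sum_{i\notin T}\log Q_{\phi_i(Y')}(V^\eta_i)\\
&\le\mathbb E\sum_{i\notin T}\Big[-\log Q_{\phi_i(Y)}(V^\eta_i)+\log(1/\delta)\,\mathbf 1\{\phi_i(Y)\ne\phi_i(Y')\}\Big]\\
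&=\eta H_Q+\eta\log(1/\delta)\,\xi .
\end{aligned}
$$

The last step uses that $(V^\eta,Y,T)$ has the law of $(V,Y,T)$, and that $T$ is independent of $(V,Y,Y')$. Subtracting the two entropy bounds gives

$$I(Y;V^\eta|V,T)\le\eta\log(1/\delta)\,\xi+\epsilon .$$

Together with (10), this proves the first inequality.

For the second inequality, $Y$ and $Y^\tau$ are exchangeable given $V$. The argument used for (10) gives

$$I(V;Y^\tau|Y,R)+\epsilon=\mathbb E\,\mathrm{KL}\big(P_{V|Y,Y^\tau,R}\,\|\,Q(\cdot|Y)\big)\ge\frac{\delta^2}8\xi(\tau).$$

The redrawn outputs are independent given $V$, so (4) gives

$$I(V;Y^\tau|Y,R)\le\tau\sum_jI(X_j;Y'_j|Y)\le\tau\log(1/\delta)\,\chi .\qquad∎$$

Combining the two parts of (8), with $\eta=1$ in the first, we obtain

$$\xi(\tau)\le K_2(\tau\xi+\epsilon). \tag{11}$$

### B. Influence of a Single Channel Output

We now use the assumption that the system is unmatched. There is $\gamma\in(0,\delta/4]$ for which the following configuration does not exist:

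- a channel $W$ with $\|W-W_0\|\le\gamma$;
- letters $u_z$, $z\in\mathcal Y$, not all equal, and distributions $\pi_z$ on $\mathcal V$ with $\|\pi_z-Q_{u_z}\|_1\le\gamma$;
- distributions $\mu_v$ on $\mathcal X$, $v\in\mathcal V$, with $\operatorname{gini}(\mu_v)\le\gamma$, such that the matrix with entries $\pi_z(v)/(\mu_vW)(z)$ has rank one.

To see this, suppose such configurations exist for a sequence $\gamma\to0$. Along a subsequence, the letters $u_z$ are fixed and each $\mu_v$ converges to a point mass at some $x(v)$. The positive matrix $Q_{u_z}(v)/W_0(z|x(v))$ then has rank one. Taking logarithms gives the condition of Definition 1, a contradiction.

We fix such a $\gamma$, small enough that the properties of $\delta$ hold whenever $\|W-W_0\|\le\gamma$.

The *line* through $y\in\mathcal Y^m$ in direction $j$ is the set of sequences that agree with $y$ outside coordinate $j$.

**Lemma 3.** *For each $\eta\in(0,1]$ there are sets $B(y)\subseteq\{1,\dots,n\}$ with the following property. Let $G_j(y)$ be the set of indices $i$ such that $\phi_i$ is not constant on the line through $y$ in direction $j$, and $i\notin B(y')$ for every $y'$ on that line. Then*

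$$\mathbb E|B(Y)|\le K_3\,\epsilon/\eta,\qquad\sum_j\mathbb E|G_j(Y)|\le K_3\,\chi(\eta),$$

*where $K_3$ does not depend on $\eta$.*

**Proof:** Reveal the source letters at independent times $t_1,\dots,t_n$, uniform on $[0,1]$. Let $T_i=\{i':t_{i'}<t_i\}$, and define

$$e_i(y)=\mathbb E\Big[\mathrm{KL}\big(P_{V_i|Y=y,V_{T_i}}\,\|\,Q_{\phi_i(y)}\big)\,\Big|\,Y=y\Big].$$

The expectation includes the times. By the chain rule, $\sum_i\mathbb Ee_i(Y)=\epsilon$. Put

$$\beta=\frac{\eta\,\delta\gamma^2}{4|\mathcal Y|},\qquad B(y)=\{i:e_i(y)>\beta\}.$$

The first claim follows from Markov's inequality.

Now fix $j$ and a line $\{y^z:z\in\mathcal Y\}$, where $y^z$ has $j$th coordinate $z$. Let $G$ be the common value of $G_j$ on this line. Let $P^\circ$ and $\mathbb E^\circ$ denote probability and expectation given all outputs other than $Y_j$. For every source sequence $v^n$, Bayes' rule gives

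$$P^\circ(v^n)\le P(v^n|y^z)/\delta. \tag{12}$$

Take $i\in G$, and put $u_z=\phi_i(y^z)$. Given the times and $V_{T_i}$, define

$$\pi(v)=P^\circ(V_i=v|V_{T_i}),\qquad \pi_z(v)=P^\circ(V_i=v|V_{T_i},Y_j=z),$$

$$\mu_v(x)=P^\circ(X_j=x|V_{T_i},V_i=v),\qquad\nu(z)=P^\circ(Y_j=z|V_{T_i}).$$

These are related by

$$\pi_z(v)=\pi(v)\,(\mu_vW)(z)/\nu(z). \tag{13}$$

Let $\mathcal E_i$ be the event that $\|\pi_z-Q_{u_z}\|_1\le\gamma$ for all $z$. Since $e_i(y^z)\le\beta$ for all $z$, (12) and the inequalities of Pinsker and Markov give

$$P^\circ(\mathcal E_i^c)\le|\mathcal Y|\,\frac{2\beta}{\delta\gamma^2}=\frac\eta2 . \tag{14}$$

*The set $G$ has bounded size.* On $\mathcal E_i$, two of the $\pi_z$ are at distance at least $\delta-2\gamma\ge\delta/2$. Hence some $z$ has $\|\pi_z-\pi\|_1\ge\delta/4$. By (13) and $\nu(z)\ge\delta$,

$$\sum_v\pi(v)\,\big|(\mu_vW)(z)-\nu(z)\big|\ge\delta^2/4 .$$

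As the source letters are revealed, the conditional law of $Y_j$ under $P^\circ$ is a martingale in the probability simplex. Its increment when $V_i$ is revealed is $\mu_{V_i}W-\nu$. By the last display and (14), this increment has mean squared Euclidean norm at least $\delta^4/32$ for each $i\in G$. The mean squared increments sum to at most one. Therefore

$$|G|\le32/\delta^4. \tag{15}$$

*If $G$ is nonempty, then $X_j$ remains uncertain.* Take $i\in G$. By (13), the matrix $\pi_z(v)/(\mu_vW)(z)$ has rank one. On $\mathcal E_i$, the choice of $\gamma$ therefore forces $\operatorname{gini}(\mu_v)>\gamma$ for some $v$. Also $\pi(v)\ge\delta/2$ on $\mathcal E_i$, because $\pi$ is a mixture of the $\pi_z$. By (14), $P^\circ(\mathcal E_i\mid t_i>1-\eta)\ge1/2$. Hence

$$\mathbb E^\circ\big[\operatorname{gini}(\mu_{V_i})\,\big|\,t_i>1-\eta\big]\ge\gamma\delta/4 .$$

Let $T=\{i':t_{i'}\le1-\eta\}$, which has the law specified in Section IV-A. When $t_i>1-\eta$, we have $T\cup\{i\}\subseteq T_i\cup\{i\}$. Moreover, the set $T\cup\{i\}$ is independent of $t_i$. Conditioning on fewer source letters can only increase the mean Gini index, so under $P^\circ$

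$$\operatorname{gini}(X_j|T,V_T)\ge\operatorname{gini}(X_j|T,V_{T\cup\{i\}})\ge\gamma\delta/4. \tag{16}$$

By (15) and (16), $|G|$ is at most $128/(\gamma\delta^5)$ times $\operatorname{gini}(X_j|T,V_T)$ computed under $P^\circ$. By (4), conditioning also on $Y_j$ leaves at least a fraction $\delta$ of this quantity. Averaging over lines and summing over $j$ gives

$$\sum_j\mathbb E|G_j(Y)|\le\frac{128}{\gamma\delta^6}\,\chi(\eta).\qquad∎$$

### C. Noise Sensitivity and Completion of the Proof

The following lemma is proved in Appendix A. Put $\rho=\frac12+\frac1{132}$.

**Lemma 4.** *Let $h$ be a $\{0,1\}$-valued function of finitely many independent variables, each of whose values has probability at least $\delta$. Let $\iota_j$ be the probability that $h$ is not constant on the line in direction $j$ through a random point. Let $R'$ contain each coordinate independently with probability $1/2$. Then*

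$$\mathbb E\operatorname{Var}(h\mid R',\text{ the variables outside }R')\ \ge\ \rho\operatorname{Var}(h)-\frac{13}\delta\max_j\iota_j .$$

**Proof of Theorem 3:** Let $\mathcal F=(V,R,Y_{R^c})$, where $R$ has density $\tau$. Given $\mathcal F$, the outputs in $R$ are independent, and

$$\xi(\tau)=\sum_i\sum_{u\in\mathcal U}\mathbb E\operatorname{Var}\big(\mathbf 1\{\phi_i(Y)=u\}\,\big|\,\mathcal F\big).$$

We apply Lemma 4, conditionally on $\mathcal F$, to each of these indicators.

Let $j\in R$. If $\phi_i$ is not constant on the line through $Y$ in direction $j$, then either $i\in G_j(Y)$, or $i\in B(y')$ for some $y'$ on the line. Given the line, $Y$ equals each of its points with probability at least $\delta$. Therefore

$$\max_{j\in R}\iota_j\le\sum_{j=1}^m\Pr\{i\in G_j(Y)\mid\mathcal F\}+\frac1\delta\Pr\{i\in B(Y)\mid\mathcal F\}.$$

The set $R'\subseteq R$ has density $\tau/2$. Sum over $i$ and $u$, take expectations, and use Lemma 3 and the first inequality in (8). For all $\tau,\eta\in(0,1]$, this gives

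$$\xi(\tau/2)\ge\rho\,\xi(\tau)-K_4(\eta\xi+\epsilon/\eta).$$

Iterate from $\tau=1$ and compare with (11). Since $1/(1-\rho)<3$, for every integer $k\ge1$ we have

$$\rho^k\xi-3K_4(\eta\xi+\epsilon/\eta)\ \le\ \xi(2^{-k})\ \le\ K_2(2^{-k}\xi+\epsilon).$$

Because $\rho>1/2$, we can choose $k$ with $K_22^{-k}\le\rho^k/3$. We then choose $\eta$ with $3K_4\eta\le\rho^k/3$. Neither choice depends on $n$, $m$ or the code. We obtain

$$\xi\le3\rho^{-k}(K_2+3K_4/\eta)\,\epsilon .$$

Finally, $\chi\le K_1(\xi+\epsilon)$ by (8). This proves the theorem. ∎

## V. Layered Separation Schemes

### A. Strict Suboptimality of Layering

Consider states $0,\dots,L$ with probabilities $p_k>0$, where $W_k$ is a degraded version of $W_{k+1}$. In this subsection $V$ and $X$ denote single letters, and $Y_k$ is the output in state $k$.

A layered separation scheme concatenates a multi-resolution source code with a broadcast channel code [1]. By the multi-resolution source coding theorem [19], [20] and the capacity theorem for degraded broadcast channels [21, Ch. 5], the best such scheme achieves

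$$D^{\mathrm{sep}}=\min\sum_kp_k\,\mathbb Ed(V,U_k).$$

The minimum is over reconstructions $U_0,\dots,U_L$ and Markov chains $A_0\to\cdots\to A_L=X$ that satisfy

$$I(V;U_0,\dots,U_k)\le b\sum_{l=0}^kI(A_l;Y_l|A_{l-1}),\qquad 0\le k\le L, \tag{17}$$

where $A_{-1}$ is constant. The auxiliary alphabets can be bounded, so the minimum is attained. Clearly $D^e\le D^{\mathrm{sep}}\le D(bC)$.

**Theorem 4.** *Consider finitely many degraded states, and suppose that the rows of $W_0$ are linearly independent. If $D^{\mathrm{sep}}<D(bC)$, then $D^e<D^{\mathrm{sep}}$. Consequently, layered separation is optimal if and only if the Shannon scheme is optimal.*

The theorem assumes neither positive entries nor an unmatched system. The idea of the proof is that the source and channel codewords of one layer can be made dependent without changing any rate. A receiver that cannot decode this layer then still learns something useful from it.

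We use the following form of hybrid coding, proved in Appendix B.

**Lemma 5.** *Let $T_0,\dots,T_L$ be finite random variables jointly distributed with a source block $V^n$, and let $X^m$ be a function of $T_0,\dots,T_L$. Suppose that*

$$I(T_{\le k};V^n)<\sum_{l\le k}I(T_l;Y_l^m|T_{<l}),\qquad 0\le k\le L .$$

*Then, for any functions $g_k$, the distortions of the estimates $g_k(T_{\le k},Y_k^m)$ can be approached simultaneously in the respective states, with $m/n$ channel uses per source symbol.*

**Proof of Theorem 4:** Take a minimizer in (17), and write $D_k=\mathbb Ed(V,U_k)$. Since $D_0\ge D(bC)>D^{\mathrm{sep}}$, some $k\ge1$ has $D_k<D_{k-1}$.

For this $k$ we have $I(A_k;Y_k|A_{k-1})>0$. Otherwise, replacing $U_{k-1}$ by $U_k$ would preserve (17) and lower the objective. The rows of $W_{k-1}$ are linearly independent, because those of its degraded version $W_0$ are. Distinct input laws therefore give distinct laws of $Y_{k-1}$, and so $I(A_k;Y_{k-1}|A_{k-1})>0$.

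Hence there are values $a$ of $A_{<k}$ and $z$ of $Y_{k-1}$, of positive joint probability, such that

$$P_{A_k|a,z}\ne P_{A_k|a}.$$

Since $D_k<D_{k-1}$, there is also a value $(u_0,\dots,u_k)$ of positive probability such that

$$\Delta:=\mathbb E\big[d(V,u_{k-1})-d(V,u_k)\,\big|\,U_{\le k}=(u_0,\dots,u_k)\big]>0 .$$

By the law of large numbers, there are sets $\mathcal B_r$ of length-$r$ sequences whose probability tends to zero under $P_{A_k|a}^{\,r}$ and to one under $P_{A_k|a,z}^{\,r}$.

*Coupling*: Form a group of one source letter and $r$ channel uses, and put $T_l=(U_l,A_l^r)$. Generate the layers in order. Draw $U_l$ from its original law given $U_{<l}$, and draw $A_l^r$ from its original memoryless law given $A^r_{<l}$. Finally, draw $V$ from its original law given $U_{\le L}$.

The two draws in each layer are independent, with one exception. In layer $k$, on the event

$$\mathcal H=\{U_{<k}=(u_0,\dots,u_{k-1}),\ A_{<k}^r=(a,\dots,a)\},$$

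we couple them so that $A_k^r\in\mathcal B_r$ implies $U_k=u_k$. This is possible once $r$ is large enough that $P^{\,r}_{A_k|a}(\mathcal B_r)\le P(u_k|u_0,\dots,u_{k-1})$.

Every draw keeps its original conditional marginal. Given $T_{\le l}$, the law of $V$ is therefore its original law given $U_{\le l}$, and the law of $X^r$ is its original law given $A_l^r$. Thus, for every $l$,

$$I(T_{\le l};V)=I(U_{\le l};V),\qquad I(T_l;Y_l^r|T_{<l})=r\,I(A_l;Y_l|A_{l-1}). \tag{18}$$

*Decoding*: State $l$ outputs $U_l$, with one exception. State $k-1$ outputs $u_k$ when $\mathcal H$ occurs and $Y^r_{k-1}=(z,\dots,z)$.

This event has positive probability. Conditionally on it, $A_k^r$ has law $P^{\,r}_{A_k|a,z}$, so $U_k=u_k$ with probability tending to one. Also, $V$ is independent of the channel outputs given $T_{\le k}$. The conditional reduction in distortion therefore tends to $\Delta$ as $r\to\infty$. Fix an $r$ for which this reduction is positive. One group then lowers the distortion of its source letter, averaged over the states, by some $\Delta'>0$.

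*Rates*: Take $n$ source letters and $\lceil bn\rceil$ channel uses. Form $\lfloor n\min\{1,b/r\}\rfloor$ independent groups, and give the remaining letters and channel uses their original independent layers. Add one further channel use, with an independent capacity-achieving input for $W_0$ that is included in $T_0$.

By (17), (18) and $C>0$, the inequalities of Lemma 5 hold strictly. The bandwidth ratio is $b+O(1/n)$. Leaving a fraction $O(1/n)$ of the source undescribed restores the ratio $b$. Letting $n\to\infty$ gives

$$D^e\le D^{\mathrm{sep}}-\min\{1,b/r\}\,\Delta'<D^{\mathrm{sep}} .\qquad∎$$

### B. Example: Binary Symmetric Source over a Composite BSC

Consider the example of [1, Sec. V]. A binary symmetric source with Hamming distortion is sent over a binary symmetric channel (BSC). The crossover probability is $\alpha_2$ with probability $p$ and $\alpha_1$ with probability $1-p$, where $0<\alpha_1<\alpha_2<1/2$. Let $h$ be the binary entropy function. The worst state has capacity $C=\log2-h(\alpha_2)$, and we assume $0<bC<\log2$.

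**Corollary 1.** *There is $p^*\in(0,1]$ such that, for $0<p<1$, layered separation is optimal if and only if $p\ge p^*$. In that case*

$$D^e=h^{-1}(\log2-bC).$$

*Moreover, $p^*<1$ if and only if $b\ne1$. For $b\ne1$,*

$$\kappa_-\big[h(\alpha_2)-h(\alpha_1)\big]\le\frac{p^*}{1-p^*}\le\kappa_+\big[h(\alpha_2)-h(\alpha_1)\big],$$

*where $\kappa_\pm>0$ depend only on $\alpha_2$, $b$ and a positive lower bound on $\alpha_1$.*

**Proof:** By Theorem 4, separation is optimal exactly when every code satisfies

$$p\,(D_{\mathrm{bad}}-D^*)+(1-p)(D_{\mathrm{good}}-D^*)\ge0 .$$

Since $D_{\mathrm{bad}}\ge D^*$ for every code, the set of such $p\in[0,1]$ is a closed interval $[p^*,1]$.

Here $\lambda=\log((1-D^*)/D^*)$. The condition of Definition 1 reduces to $\lambda=\log((1-\alpha_2)/\alpha_2)$, which holds exactly when $b=1$.

If $b=1$, uncoded transmission achieves $p\alpha_2+(1-p)\alpha_1<D^*$ for every $p<1$. Hence $p^*=1$.

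If $b\ne1$, apply parts (a) and (b) of Theorem 1 to the family of BSCs. For the two-state law,

$$\kappa=\frac{p}{(1-p)\,[h(\alpha_2)-h(\alpha_1)]},$$

which gives the stated bounds and shows that $0<p^*<1$. ∎

For $b\ne1$, separation is thus optimal for any fixed $p>0$ once the two states are close enough. It is also optimal for any fixed pair of states once $p$ is close enough to one. For the parameters $\alpha_1=0.25$, $\alpha_2=0.45$ and $b=2$ used in [1], the numerical comparison there places $p^*$ at or above approximately $0.956$. Corollary 1 shows that $p^*<1$ and gives the exact optimum for all $p\ge p^*$.

## VI. Conclusions

We have given conditions under which separation is exactly optimal for the expected distortion metric. They apply to finite-alphabet systems with positive transition probabilities whose worst state has distinct rows and is unmatched to the source. For a regular degraded family, the number $\kappa$ determines up to a constant factor whether the Shannon scheme is optimal. When it is, a richer source-channel interface gives no improvement. For finitely many degraded states with linearly independent rows, no layered separation scheme is optimal unless the Shannon scheme is.

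The constant in Theorem 3 is large, and we have not tried to optimize it. The exact threshold $p^*$ for $b\ne1$, and the optimal expected distortion below that threshold, remain open. Our converse does not cover channels with zero transition probabilities or systems with continuous alphabets.

## Appendix A: Proof of Lemma 4

Use the orthogonal decomposition $h=\sum_Ah_A$ on a product space [22, Sec. 8.3]. Conditioning on a set of coordinates retains exactly those terms $h_A$ for which $A$ is contained in that set. Put

$$\sigma^2=\sum_j\mathbb Eh_{\{j\}}^2,\qquad w=\sum_{|A|\ge2}\mathbb Eh_A^2,\qquad a^2=\max_j\mathbb Eh_{\{j\}}^2 .$$

Then $\operatorname{Var}(h)=\sigma^2+w$. Also $a^2\le\max_j\iota_j$, because $\mathbb Eh_{\{j\}}^2$ is at most the mean variance of $h$ along lines in direction $j$. The left side of the lemma equals

$$\sum_A(1-2^{-|A|})\,\mathbb Eh_A^2\ \ge\ \frac12\operatorname{Var}(h)+\frac w4. \tag{19}$$

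We claim that

$$\operatorname{Var}(h)\le33w+1600a^2/\delta. \tag{20}$$

This is immediate if $\sigma^2\le1600a^2/\delta$, so suppose otherwise.

For independent centered summands of total variance $\sigma^2$, the Berry–Esseen theorem bounds the Kolmogorov distance between the standardized sum and a standard Gaussian by $\sigma^{-3}$ times the sum of the third absolute moments [23]. Since $|h_{\{j\}}|\le a/\sqrt\delta$, this distance for $\sigma^{-1}\sum_jh_{\{j\}}$ is at most $a/(\sigma\sqrt\delta)<1/40$.

Let $\ell=\mathbb Eh+\sum_jh_{\{j\}}$. If $\ell$ is within $\sigma/4$ of $\{0,1\}$, then the standardized sum lies in one of two intervals of length $1/2$. This has probability at most $1/\sqrt{2\pi}+4/40<1/2$. Hence

$$w=\mathbb E(h-\ell)^2\ge\sigma^2/32,$$

which gives (20). Substituting (20) into (19) proves the lemma, since $1600/132<13$. ∎

## Appendix B: Hybrid Code Structure

We prove Lemma 5 by the soft-covering method of [15], [16]. Treat $(T_0,\dots,T_L,V^n,X^m)$ as one super-symbol, and use $N$ super-symbols.

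*Random codebook generation*: Choose rates $R_l\ge0$ such that

$$R_0+\dots+R_k>I(T_{\le k};V^n)\quad\text{for all }k,$$

and such that each $R_l$ is either zero or less than $I(T_l;Y^m_l|T_{<l})$. Generate a superposition codebook with $\lceil e^{NR_l}\rceil$ branches at level $l$. Each codeword at that level is drawn from the memoryless law $P_{T_l|T_{<l}}$ given its ancestors.

Consider an idealized system. A path through the codebook is chosen uniformly, and the source is generated from it by the memoryless law $P_{V^n|T_{\le L}}$. The likelihood ratio between the resulting source law and the true one is an average over paths.

Fix a small $\zeta>0$. Discard each term of this average for which some prefix $T_{\le k}$ has likelihood ratio above $\exp\{N(I(T_{\le k};V^n)+\zeta)\}$. By the law of large numbers, the expected discarded mass tends to zero.

Paths that differ at level $0$ are independent. Paths that agree exactly through level $k$ are independent given their common prefix. For each source sequence, the variance of the remaining average is therefore at most

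$$\sum_k\exp\big\{-N\big(R_0+\dots+R_k-I(T_{\le k};V^n)-\zeta\big)\big\},$$

which tends to zero. The two source laws thus approach each other in expected total variation.

*Encoding*: Given the source, draw a path from its posterior in the idealized system, and send the corresponding channel input. The actual and idealized systems differ only in the source law. Their distortions therefore differ by $o(1)$.

*Decoding*: State $k$ decodes levels $0,\dots,k$ successively by joint typicality, and then applies $g_k$ to each super-symbol. In the idealized system the path is uniform and independent of the codebook. By degradedness, every positive rate $R_l$ with $l\le k$ is less than $I(T_l;Y_k^m|T_{<l})$. The error probability therefore tends to zero by the packing lemma [21].

Averaged over the codebook, the true path, source and outputs of the idealized system are i.i.d. with the prescribed law. The randomized code thus approaches all the stated distortions simultaneously. Some deterministic realization of it has no larger expected distortion. ∎

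## References

[1] Y. Liang, A. Goldsmith, and M. Effros, "Source-channel coding and separation for generalized communication systems," arXiv:0902.4647, 2009.

[2] S. Shamai, S. Verdú, and R. Zamir, "Systematic lossy source/channel coding," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[3] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[4] Z. Reznic, M. Feder, and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] C. T. K. Ng, D. Gündüz, A. Goldsmith, and E. Erkip, "Distortion minimization in Gaussian layered broadcast coding with successive refinement," arXiv:0705.3099.

[6] K. Khezeli and J. Chen, "A source-channel separation theorem with application to the source broadcast problem," arXiv:1602.02294.

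[7] Y. Kochman, O. Ordentlich, and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[8] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," arXiv:1004.2648.

[9] U. Mendlovic and M. Feder, "Source broadcasting to the masses: Separation has a bounded loss," arXiv:1309.1976.

[10] M. Gastpar, B. Rimoldi, and M. Vetterli, "To code, or not to code: Lossy source-channel communication revisited," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[12] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[13] J. Bourgain, "On the distribution of the Fourier spectrum of Boolean functions," *Israel J. Math.*, vol. 131, 2002.

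[14] P. Minero, S. H. Lim, and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[15] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[17] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[18] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[19] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[20] M. Effros, "Distortion-rate bounds for fixed- and variable-rate multiresolution source codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

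[22] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[23] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.
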